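# Sharp Asymptotic Limits of Multi-Hop Compression and Detection of a Time-Delayed Gaussian Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ sensors that must decide whether they observe noise alone or noisy, delayed copies of a common Gaussian signal. The spectra are flat and lowpass, and the delays and noise level are unknown. All sensors have the same known signal-to-noise ratio, corresponding to a correlation coefficient $\rho$. Each link carries one $k$-bit message toward the detector, and the observation time is unrestricted. For two sensors, Weiss proposed sending the index of the largest sample, and left open both a converse and the extension to multi-hop networks. Relaying that index along a chain gives a false alarm exponent of $(m-1)\rho^2$ per bit, at vanishing mis-detection probability. We prove that the optimal exponent is of order $m\rho\min\{1,m\rho/\ln m\}$ for all $m$ and $\rho$. As $m\to\infty$, it is asymptotic to $m^2\rho^2/(2\ln m)$ if $m\rho/\ln m\to0$, and to $m\rho$ if $m\rho/\ln m\to\infty$. For the best tree of bounded fan-in, it is asymptotic to $m^2\rho^2/(2\ln\ln m)$ if $m\rho\to0$. The logarithms come from a converse for lossy in-network summation that has a sharp constant and holds uniformly in the dimension.

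## I. Introduction

When sensors do not know their noise level, a weak Gaussian source reveals itself only through the dependence between their observations. Detection then requires communication. In a large network this communication usually takes several hops, and each relay must fit both its own evidence and the evidence it has received into one short message.

For a single hop, Weiss [1] proposed *extremum encoding*. The encoder sends the $k$-bit index of its largest sample, and the detector searches for a peak near that time. The scheme builds on [2]–[4], and [1] bounds its false alarm (FA) and mis-detection (MD) probabilities under an unknown continuous delay. Without delay, the problem is a test against independence [5], whose best FA exponent is $\rho^2$ per bit [6], [7]. Among the open directions in [1] are a converse and the treatment of multi-hop and hierarchical networks. An extremum index seems well suited to such networks, because every sensor can check it and pass it on unchanged. We determine how much better one can do.

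Existing multi-hop results do not answer this question. The exact exponents in [8], [9] require Markov conditions on the observations, which fail for noisy copies of one source. Classical tandem detection (e.g., [10]) assumes that the observations are independent under each hypothesis.

The closest techniques concern the computation of sums. Cuff, Su and El Gamal [11] bounded the rates for summing Gaussian sources over two hops. Yang, Grover and Kar [12] showed that distortion accumulates along a tree, and obtained bounds that are tight as the distortion vanishes. Braverman, Garg and Woodruff [13] proved that computing the majority of $m$ streamed coins takes $\Omega(\log m)$ bits of memory, with a direct-sum version for many instances. A detector, however, need not reproduce any coordinate accurately. Like the extremum encoder, it may spread $k$ bits over $2^k$ coordinates. We therefore need a converse that holds at every dimension and every distortion.

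Our contributions, for the model of Section II, are as follows.

1. We find the optimal FA exponent of a chain up to universal constants, with the exact leading constant on both sides of the transition $m\rho\asymp\ln m$. The gain over relaying the extremum index is of order $\min\{m/\ln m,1/\rho\}$. For $m\rho\le1$ we also find the order of the number of bits needed for a prescribed error probability.
2. For $m\to\infty$ and $m\rho\to0$, we find the exact asymptotic exponent of the best tree of bounded fan-in.
3. We prove dimension-free converses for lossy summation over chains and trees, with optimal leading constants.

Section II formulates the problem, and Section III describes the schemes. Section IV states and proves the results, and Section V concludes.

### A. Notations

Information quantities are in nats, and $K\triangleq k\ln2$. For random vectors, $\langle U,V\rangle\triangleq\mathbb E[U^{\mathsf T}V]$ and $\|U\|^2\triangleq\langle U,U\rangle$, so norms include an expectation. We write $f\asymp g$ if $f/g$ lies between two positive universal constants, and $f\sim g$ if $f/g\to1$. The expected maximum of $N$ independent standard normal variables is $\mu_N\sim\sqrt{2\ln N}$.

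## II. Problem Formulation

Sensor $v\in\{1,\dots,m\}$ observes, for $t\in(0,T)$,

$$
\mathcal H_0:\ x_v(t)=z_v(t),\qquad \mathcal H_1:\ x_v(t)=s(t-\delta_v)+z_v(t). \tag{1}
$$

As in [1], $s,z_1,\dots,z_m$ are independent, zero-mean, stationary Gaussian processes with flat spectra on $|f|<B/2$. The delays $\delta_v\in[-\delta_{\max},\delta_{\max}]$ and the noise variance $\sigma^2>0$ are unknown. The signal variance is $\lambda\sigma^2$, where the signal-to-noise ratio (SNR) $\lambda$ is known. We put $\rho\triangleq\lambda/(1+\lambda)$.

The sensors form a rooted tree $\mathcal T$. Each sensor other than the root sends its parent one $k$-bit message, computed from its own observation and its children's messages. The root decides. Randomization is allowed. The *fan-in* is the largest number of children of a node, and the *chain* is the tree $1\to2\to\dots\to m$. The architecture of [1] is the chain with $m=2$.

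The probabilities $P_{\rm FA}$ and $P_{\rm MD}$ are suprema over the unknown parameters. The optimal exponent per bit is

$$
\theta(\mathcal T,\rho)\triangleq\sup\ \liminf_{k\to\infty}\frac1k\log_2\frac1{P_{\rm FA}},
$$

where the supremum is over sequences of schemes with $P_{\rm MD}\to0$. The time $T$ may grow with $k$. For the chain we write $\theta_m(\rho)$.

We shall reduce (1) to the following *aligned model*. Sensor $v$ observes a standard Gaussian vector $X_v\in\mathbb R^n$. Under $\mathcal H_0$ these vectors are independent. Under $\mathcal H_1$,

$$
X_v=\sqrt\rho\,S+\sqrt{1-\rho}\,Z_v, \tag{2}
$$

where $S,Z_1,\dots,Z_m$ are independent and standard Gaussian.

A *code* consists of a dimension $n$ and discrete messages $W_v$ of finite entropy. Each $W_v$ is computed from $X_v$, private randomness, and the messages $W_c$ of the children of $v$. With all laws taken under $\mathcal H_1$, define

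$$
J_v\triangleq D\Big(P_{X_v,(W_c)_c}\,\Big\|\,P_{X_v}\times\prod_cP_{W_c}\Big),\qquad J\triangleq\sum_vJ_v,\qquad H\triangleq\max_{v\ne\rm root}H(W_v).
$$

For the chain, $J=\sum_{i=1}^{m-1}I(W_i;X_{i+1})$.

## III. Proposed Joint Compression-Detection Schemes

All our schemes for the exponent share the following two steps.

**Alignment:** Each sensor sums its Nyquist samples over blocks much longer than $\delta_{\max}$ and normalizes by its measured power. This produces the aligned model up to a negligible error (Lemma 2).

**Hop-by-hop testing:** The sensors run many independent copies of a code. Each sensor tests whether its inputs are dependent, and aborts if they do not appear so. The root declares $\mathcal H_1$ if nobody aborts. This standard construction [5], [8] gives the exponent $J/H$ (Lemma 1).

It remains to choose the code. Let $\mathcal R_q(y)$ round $y$ at random to one of the two neighboring multiples of $q$, with mean $y$. The error lies in an interval of length $q$ and has variance at most $q^2/4$. Fix $q\in(0,1)$.

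**Code A (accumulate and freeze):** Divide the first $j$ sensors of the chain into consecutive batches of $L$ sensors, the last possibly incomplete. Assign a separate coordinate to each batch. Each sensor applies $\mathcal R_q$ to that coordinate of its observation and adds the result to the running sum of its batch. Let

$$
\nu_i\triangleq i\,\big(1+(i-1)\rho\big)
$$

be the variance of a sum of $i$ observations under $\mathcal H_1$. The $L$th sensor of a batch divides the running sum by $\sqrt{\nu_L}$ and applies $\mathcal R_q$ again. We call the result a *frozen value*. Each message consists of all frozen values so far and the current running sum. Sensors after the $j$th forward what they receive.

**Code B (extremum of frozen values):** Run Code A for $R$ rounds of $N$ batches each. At the end of each round, replace its $N$ frozen values by the index of the largest one.

**Code C (tree accumulation):** Take $n=1$ and a binary tree with $h=\lceil\log_2(m+1)\rceil$ levels. A node whose subtree has $M_v$ nodes adds its observation to its children's messages. It then rounds the total at random, with step $q\sqrt{M_v/h}$.

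### A. An Intuitive Interpretation

When $m\rho$ is small, one coordinate observed by all sensors provides about $m^2\rho^2/4$ nats of evidence, almost all of it through the sum of the observations. A running sum spreads over about $\sqrt m$ quantization cells, so it costs $\frac12\ln m$ nats per link. The ratio is $m^2\rho^2/(2\ln m)$.

A balanced tree can rescale the sum at each of its $h$ levels. It needs only about $\sqrt h$ cells, at a cost of $\frac12\ln\ln m$ nats.

In a very long chain, a negligible fraction of the sensors can locate extrema of the source itself. The source has squared correlation $\rho$ with each observation, whereas another sensor has only $\rho^2$. This gives the exponent $m\rho$.

## IV. Performance Analysis

The results below hold for every $B$ and $\delta_{\max}$.

**Proposition 1 (Chain).** *For all $m\ge2$ and $\rho\in(0,1)$,*

$$
\boxed{\ \theta_m(\rho)\asymp m\rho\,\min\Big\{1,\frac{m\rho}{\ln m}\Big\}.\ } \tag{3}
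$$

*Along any sequence of pairs $(m,\rho)$ with $m\to\infty$,*

$$
\boxed{\ \theta_m(\rho)\sim\frac{m^2\rho^2}{2\ln m}\ \text{ if }\ \frac{m\rho}{\ln m}\to0,\qquad \theta_m(\rho)\sim m\rho\ \text{ if }\ \frac{m\rho}{\ln m}\to\infty.\ } \tag{4}
$$

*Moreover, for every $k$ and $T$, every scheme on the chain satisfies*

$$
(1-P_{\rm MD})\log_2\frac1{P_{\rm FA}}\le1+k\rho\sum_{i=1}^{m-1}\min\Big\{1,\frac{8\lambda i}{\ln(i+1)}\Big\}. \tag{5}
$$

**Remark 1.** Suppose that the relays forward the first sensor's message and append only $o(k)$ bits, such as their own verdicts. The best exponent of such schemes is $(m-1)\rho^2$, and the extremum index attains it (Section IV-C). Thus, in the two regimes of (4), re-encoding gains the factors $m/(2\ln m)$ and $1/\rho$, and no scheme gains more.

**Proposition 2 (Bits per link).** *Let $m\ge2$, $m\rho\le1$ and $0<\epsilon\le1/10$. The least $k$ for which some scheme on the chain has $P_{\rm FA},P_{\rm MD}\le\epsilon$ satisfies*

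$$
k\asymp\frac{\ln m\,\ln(1/\epsilon)}{m^2\rho^2}.
$$

**Proposition 3 (Trees).** *Fix $d\ge2$. If $m\to\infty$ and $m\rho\to0$, then*

$$
\boxed{\ \max_{\mathcal T}\theta(\mathcal T,\rho)\sim\frac{m^2\rho^2}{2\ln\ln m},\ }
$$

*where the maximum is over trees with $m$ nodes and fan-in at most $d$.*

The converses rest on a statement about independent inputs. A *summing network* is a rooted tree whose nodes hold independent vectors $Z_v\sim\mathcal N(0,I_n)$. Every node, including the root, emits a $k$-bit deterministic function of its own vector and its children's messages. If $W$ is the root's output, the *yield* of the network is

$$
a\triangleq\Big\|\mathbb E\Big[\sum_vZ_v\,\Big|\,W\Big]\Big\|^2 .
$$

This is the amount by which $W$ reduces the mean square error in estimating the sum.

**Proposition 4 (Lossy summation).** *Consider summing networks with $m$ nodes.*

*(a) For a chain, $a\le16\,mK/\ln(m+1)$.*

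*(b) For a chain, $a\le(2+o(1))\,mK/\ln m$.*

*(c) For a tree of fan-in at most a fixed $d$, $a\le(2+o(1))\,mK/\ln\ln m$.*

*The $o(1)$ terms vanish as $m\to\infty$, uniformly in $n$, $k$ and the network.*

**Remark 2.** The constant 2 cannot be lowered in (b) or (c). Otherwise the converses proved below would contradict the exponents of Codes A and C.

### A. Preliminaries

The first two lemmas are proved in the appendices.

**Lemma 1.** *Fix $\mathcal T$ and $\rho$.*

*(a) If every deterministic code with $k$-bit messages has $J\le\Psi K$, then every $k$-bit scheme for (1) satisfies $(1-P_{\rm MD})\log_2(1/P_{\rm FA})\le1+\Psi k$.*

*(b) Every code with $H>0$ gives $\theta(\mathcal T,\rho)\ge J/H$.*

**Lemma 2.** *Fix $m$ and $\rho$. A scheme for the aligned model in dimension $n$, with FA probability $\alpha$ and MD probability $\beta$, yields a scheme for (1) with the same $k$, with $T=O(n^9(\delta_{\max}+1/B))$, and with*

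$$
P_{\rm MD}\le\beta+o(1),\qquad P_{\rm FA}\le(1+o(1))\,\alpha^{1-1/\sqrt n}+2me^{-n^2/8}.
$$

*The $o(1)$ terms vanish as $n\to\infty$, uniformly in the scheme.*

We also use three known Gaussian inequalities. First, let $G\sim\mathcal N(0,MI_n)$ be independent of $U$, and let $\varphi$ be a square-integrable function of $(U,W)$. The Donsker–Varadhan formula, applied to the law of $G$ given $(U,W)$, gives

$$
I(G;W\mid U)\ge\langle G,\varphi\rangle-\tfrac M2\|\varphi\|^2,\quad\text{and hence}\quad\|\mathbb E[G\mid U,W]\|^2\le2M\,I(G;W\mid U). \tag{6}
$$

Second, let $Y=\sqrt\kappa\,S+\sqrt{1-\kappa}\,Z$, where $S$ and $Z$ are standard Gaussian and $Z$ is independent of $(S,W)$. Entropy decay along the Ornstein–Uhlenbeck semigroup [14, Ch. 5] gives

$$
I(W;Y)\le\kappa\,I(W;S). \tag{7}
$$

Third, the Gaussian logarithmic Sobolev inequality [14, Ch. 5], applied to the law of $S$ given $W$, gives $I(S;W)\le\frac12\|\nabla_s\ln P(W\mid S)\|^2$. See [15], [16] for related uses of Fisher information. In model (2),

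$$
\nabla_s\ln P(W_v=w\mid S=s)=\sqrt\lambda\ \mathbb E\Big[\sum_uZ_u\,\Big|\,W_v=w,\ S=s\Big],
$$

where $u$ runs over the subtree of $v$. For a deterministic code with $k$-bit messages, this subtree is a summing network once $S=s$ is fixed. If $a_v^*$ is the supremum of the yields on that subtree, then

$$
I(S;W_v)\le\min\{K,\ \lambda a_v^*/2\}. \tag{8}
$$

### B. Proof of Proposition 4

The idea is that merging many partial sums with little loss costs information, and that a network of large yield must merge with little loss at most scales. The orthogonality below extends the distortion accumulation of [12]. Charging one message of a chain for many scales follows [13].

A *piece* $P$ is a connected set of nodes. Its *inputs* are the messages entering it, and its *output* is the message of its top node. The inputs are independent of $Z_P\triangleq(Z_v)_{v\in P}$. Put

$$
G_P\triangleq\sum_{v\in P}Z_v,\qquad V_P\triangleq\mathbb E[G_P\mid\text{inputs and output of }P],\qquad a(P)\triangleq\|V_P\|^2 .
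$$

Conditionally on its inputs, a piece is itself a summing network.

**Lemma 3.** *Partition a piece $P$ with output $W$ into pieces $P_1,\dots,P_A$, numbered so that messages travel from lower to higher indices. Let $U_b$ consist of the inputs of $P$ and $Z_{P_1},\dots,Z_{P_{b-1}}$. Put*

$$
a_b\triangleq a(P_b),\qquad \mathcal E\triangleq\sum_{b=1}^A a_b-a(P),\qquad I_b\triangleq I(Z_{P_b};W\mid U_b).
$$

*Then $\mathcal E\ge0$. For every $\mathcal B\subseteq\{1,\dots,A\}$ and all $t_b>0$,*

$$
\sum_{b\in\mathcal B}I_b\ \ge\ \sum_{b\in\mathcal B}\frac{a_b}{t_b}-\Big(\mathcal E\sum_{b\in\mathcal B}\frac{a_b}{t_b^2}\Big)^{1/2}-\sum_{b\in\mathcal B}\frac{|P_b|}{2t_b^2}\Big(\sqrt{a_b+\dots+a_A}+\sqrt{\mathcal E}\Big)^2 . \tag{9}
$$

*Proof.* Write $G_b,V_b$ for $G_{P_b},V_{P_b}$. Let $\mathcal C$ consist of the inputs of $P$ and the outputs of all the $P_b$. Fixing $\mathcal C$ imposes a separate constraint on each $Z_{P_b}$, and that constraint depends only on the inputs and output of $P_b$. Hence $\mathbb E[G_b\mid\mathcal C]=V_b$.

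The vectors $V_1,\dots,V_{b-1}$ and the inputs of $P_b$ are functions of $U_b$, while $Z_{P_b}$ is independent of $U_b$. Thus $\mathbb E[V_b\mid U_b]=0$, and the $V_b$ are orthogonal. By the tower property, $V_P$ is a conditional expectation of $\sum_bV_b$. Therefore $e\triangleq\sum_bV_b-V_P$ satisfies $\|e\|^2=\mathcal E$.

Now define

$$
\varphi_b\triangleq\frac1{t_b}\Big(V_P-\sum_{c<b}V_c\Big)=\frac1{t_b}\Big(\sum_{c\ge b}V_c-e\Big).
$$

This is a function of $(U_b,W)$, so (6) gives $I_b\ge\langle G_b,\varphi_b\rangle-\frac12|P_b|\,\|\varphi_b\|^2$. It is also a function of $\mathcal C$, so

$$
\langle G_b,\varphi_b\rangle=\langle V_b,\varphi_b\rangle=\big(a_b-\langle V_b,e\rangle\big)/t_b .
$$

Sum over $\mathcal B$. Bound $\langle\sum_{b\in\mathcal B}V_b/t_b,\,e\rangle$ by the Cauchy–Schwarz inequality, and bound $\|\varphi_b\|$ by the triangle inequality. This gives (9). ∎

**Part (a).** Extend the chain to all integers. Nodes $i\le0$ send a constant, and nodes $i>m$ forward what they receive. The added nodes hold independent Gaussian vectors, which they ignore. Define

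$$
c(i,l)\triangleq I(Z_l;W_i\mid Z_{<l}),\qquad\text{so that}\qquad\sum_{l\le i}c(i,l)\le K. \tag{10}
$$

Note that $c(i,l)=0$ unless $1\le l\le m$. Let $a(i,L)$ be the value of $a(P)$ for the window $P=\{i-L+1,\dots,i\}$. It vanishes unless $1\le i\le m+L-1$. Put

$$
g(L)\triangleq\frac1L\sum_{i\in\mathbb Z}a(i,L).
$$

For each residue of $i$ modulo $L$, the windows that meet $\{1,\dots,m\}$ partition a piece of yield $a$. Since $\mathcal E\ge0$ in Lemma 3,

$$
g(L)\ge a\quad\text{for every }L. \tag{11}
$$

For $l$ in the window, $W_{i-L}$ is a function of $Z_{<l}$. By Jensen's inequality and (6), $\|\mathbb E[Z_l\mid W_{i-L},W_i]\|^2\le2c(i,l)$. The triangle inequality then gives

$$
a(i,L)\le2\Big(\sum_{l=i-L+1}^{i}\sqrt{c(i,l)}\Big)^2 .
$$

Hardy's inequality [17] states that $\sum_{L\ge1}\big(L^{-1}\sum_{u=1}^Ly_u\big)^2\le4\sum_uy_u^2$. With (10), it gives $\sum_La(i,L)/L^2\le8K$ for each $i$. Sum over $1\le i<2m$, keep the terms with $L\le m$, and use (11):

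$$
a\ln(m+1)\le\sum_{L=1}^m\frac{g(L)}L\le16\,mK .
$$

This proves (a). Applying (a) to each window, conditionally on its input, also gives

$$
g(L)\le\frac{32\,mK}{\ln(L+1)},\qquad L\le m. \tag{12}
$$

**Part (b).** Fix $A=2^p$ with $p\ge2$. Write $g_s\triangleq g(2^s)$ and $D_s\triangleq g_s-g_{s+p}$. Halving every window and using $\mathcal E\ge0$ shows that $g_s$ is nonincreasing. Hence $0\le D_s\le g_s$.

Let $L=2^s$. Split the window of length $AL$ ending at $i$ into $A$ windows of length $L$. Apply (9) with $\mathcal B=\{1,\dots,A/2\}$ and $t_b=uL$, where $u\triangleq A-b+1$. The vectors preceding the window affect $W_i$ only through the window's input. Therefore $I_b=\sum_{l\in P_b}c(i,l)$.

Now sum over all $i$. Each $a_b$ sums to $Lg_s$, and $\mathcal E$ sums to $ALD_s$. The right side of (9) is convex and positively homogeneous in $(a_1,\dots,a_A,\mathcal E)$, because geometric means are concave. It is therefore subadditive, and

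$$
\sum_i\ \sum_{l:\ AL/2\le i-l<AL}c(i,l)\ \ge\ \sum_u\frac{g_s}u-\Big(AD_sg_s\sum_u\frac1{u^2}\Big)^{1/2}-\sum_u\frac{\big(\sqrt{ug_s}+\sqrt{AD_s}\big)^2}{2u^2}, \tag{13}
$$

where $A/2<u\le A$. Comparison with integrals gives

$$
\sum_uu^{-1}\ge\ln2-\frac1A,\qquad\sum_uu^{-3/2}\le A^{-1/2},\qquad\sum_uu^{-2}\le A^{-1}.
$$

After expanding the square, the right side of (13) is thus at least

$$
\frac{g_s}2\Big(\ln2-\frac1A\Big)-3\sqrt{g_sD_s}\ \ge\ \frac{g_s}2\Big(\ln2-\frac2A\Big)-\frac92AD_s .
$$

Sum over $s_0\le s<s_1$, where $s_0=\lceil\sqrt{\ln m}\,\rceil$ and $s_1=\lfloor\log_2(m/(A\ln m))\rfloor$. The ranges of $i-l$ in (13) are disjoint for different $s$, and only $1\le i\le m+m/\ln m$ contribute. Also, $\sum_sD_s\le p\,g_{s_0}$. By (10) and (11),

$$
\Big(m+\frac m{\ln m}\Big)K\ \ge\ \frac a2\Big(\ln2-\frac2A\Big)(s_1-s_0)-\frac92Ap\,g_{s_0}.
$$

By (12), $g_{s_0}=O(mK/\sqrt{\ln m})$, while $s_1-s_0\sim\ln m/\ln2$. Let $m\to\infty$ and then $A\to\infty$. This proves (b).

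**Part (c).** Fix $k$. Let $\gamma(M)$ be the supremum of the yield per node over summing networks with at least $M$ nodes and fan-in at most $d$. This function is nonincreasing, and $\gamma(1)\le2K$ by (6).

Let $0<\eta<e^{-10}$ and $Q\triangleq\lceil(d+1)/\eta\rceil$. We claim that, for every positive integer $M$,

$$
\gamma(QM)\le(1-\eta)\gamma(M)\qquad\text{or}\qquad\gamma(M)\le\frac{2K}{\ln(1/\eta)-10}. \tag{14}
$$

Suppose that the first alternative fails, and write $g=\gamma(M)$. Then some network with $N\ge QM$ nodes has yield $a>(1-\eta)gN$.

Working upward from the leaves, cut off the uncut part of a subtree as soon as it has at least $M$ nodes. Attach any remainder at the root to an adjacent piece. The resulting pieces, ordered as in Lemma 3, have sizes $M_b$ with

$$
M\le M_b\le(d+1)M\le\eta N .
$$

By the definition of $g$,

$$
a_b\le gM_b,\qquad\mathcal E+\sum_b(gM_b-a_b)=gN-a\le\eta gN. \tag{15}
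$$

Apply (9) to all the pieces, with $t_b=\eta N+M_b+\dots+M_A$. Its left side is at most $H(W)\le K$. Comparison with integrals gives

$$
\sum_b\frac{M_b}{t_b^2}\le\frac1{\eta N},\qquad\sum_b\frac{M_b}{t_b^{3/2}}\le\frac2{\sqrt{\eta N}},\qquad F\triangleq\sum_b\frac{M_b}{t_b}\ge\int_{\eta N}^{(1+\eta)N}\frac{dt}{t+\eta N}\ge\ln\frac1\eta-1 .
$$

By (15), the first term on the right of (9) is at least $gF-g$. The second has magnitude at most $g$. Since $a_b+\dots+a_A\le gt_b$, the third has magnitude at most $gF/2+2g+g/2$. Hence $K\ge g(F-9)/2$, which proves (14).

Apply (14) at $M=1,Q,Q^2,\dots$ and use monotonicity:

$$
\gamma(m)\le2K\max\Big\{\frac1{\ln(1/\eta)-10},\ e^{-\eta\lfloor\ln m/\ln Q\rfloor}\Big\}.
$$

Take $\eta=(\ln\ln m)^2/\ln m$. The first entry is then $(1+o(1))/\ln\ln m$, and the second is $(\ln m)^{-1+o(1)}$. This proves (c). ∎

### C. Proof of Proposition 1

**Converse.** By (7) and (8), every deterministic code with $k$-bit messages satisfies

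$$
J=\sum_{i<m}I(W_i;X_{i+1})\le\rho\sum_{i<m}\min\{K,\ \lambda a_i^*/2\}.
$$

Proposition 4(a) and Lemma 1(a) give (5), and in particular $\theta_m\le m\rho$.

If $\rho\le1/2$, then $\lambda\le2\rho$, and (5) also gives $\theta_m\le16m^2\rho^2/\ln m$. If $\rho>1/2$, then $m\rho>\ln m$. This proves the upper bound in (3).

Proposition 4(b) gives $\theta_m\le(1+o(1))\rho\lambda m^2/(2\ln m)$. In the first regime of (4), $\rho\to0$ and so $\lambda\sim\rho$. Both upper bounds in (4) follow.

**Code A.** Consider the first $i\le L$ sensors of a batch with coordinate $c$. Let $G$ be the sum of their observations in that coordinate, divided by $\sqrt{\nu_i}$. Then $G$ is standard normal. The conditional mean of $S_c$ given these observations is $\sqrt{\kappa_i}\,G$, where

$$
\kappa_i\triangleq\frac{i\rho}{1+(i-1)\rho}. \tag{16}
$$

The rounding errors are uncorrelated with each other and with the observations. Hence the normalized running sum, and the frozen value when $i=L$, approximate $G$ with mean square error at most $q^2/2$. Different coordinates are independent, so the message $W$ containing this value satisfies

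$$
\|\mathbb E[S_c\mid W]\|^2=\kappa_i\|\mathbb E[G\mid W]\|^2\ge(1-q^2)\frac{i\rho}{1+L\rho}.
$$

For any link $i$ of the chain, (6) gives

$$
I(W_i;X_{i+1})\ge\tfrac12\|\mathbb E[X_{i+1}\mid W_i]\|^2=\tfrac\rho2\|\mathbb E[S\mid W_i]\|^2 . \tag{17}
$$

Summing over batches, this is at least $(1-q^2)\rho^2\min\{i,j\}/(2(1+L\rho))$.

An integer variable with second moment $y$ has entropy at most $\frac12\ln(2\pi e(y+\frac1{12}))$ [18]. Put $C_q\triangleq\frac12\ln(2\pi e(q^{-2}+1))$. A frozen value then has entropy at most $C_q$, and a running sum has entropy at most $\frac12\ln\nu_L+C_q$. For $j\le m-1$ we have $\sum_{i<m}\min\{i,j\}\ge jm/2$. Lemma 1(b) therefore gives

$$
\theta_m(\rho)\ \ge\ \frac{(1-q^2)\,\rho^2\,jm}{2(1+L\rho)\big[\ln\big(L(1+L\rho)\big)+2C_q(1+j/L)\big]} . \tag{18}
$$

We use (18) three times.

- If $m\rho\le\ln m$, take $q=1/2$, $j=m-1$ and $L=\lceil m/\ln m\rceil$. Then $L\rho\le2$ and the denominator is $O(\ln m)$. This gives the lower bound in (3).
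- If $m\rho>\ln m$, take $q=1/2$, $L=\lceil1/\rho\rceil$ and $j=\min\{m-1,\lceil L\ln(eL)\rceil\}$. The denominator is $O(\ln(eL))$. Since $L\le2m$ and $(m-1)\rho\ge\frac12\ln m$, either value of $j$ makes $j\rho$ at least a constant multiple of $\ln(eL)$. This completes (3).
- In the first regime of (4), take $j=m-1$ and $L=\lceil\Lambda m/\ln m\rceil$, with $q$ and $\Lambda$ fixed. Then $L\rho\to0$, and the bracket is at most $(1+2C_q/\Lambda+o(1))\ln m$. Letting $\Lambda\to\infty$ and then $q\to0$ proves the first part of (4).

**Code B.** Suppose $m\rho/\ln m\to\infty$. Fix $N\ge2$, $\Lambda\ge1$ and a small $q$. Take $L=\lceil\Lambda/\rho\rceil$ and $R=\lceil\Lambda\ln m\rceil$. The rounds occupy $RNL=O(\rho^{-1}\ln m)=o(m)$ sensors. For large $m$ we have $1/\rho\le m$, and so

$$
H\le R\ln N+\tfrac12\ln\nu_L+(N+1)C_q\le R(\ln N+1/\Lambda).
$$

Within a round, the normalized batch sums $G_1,\dots,G_N$ are independent and standard normal. Let $\widetilde G_c$ be the frozen values and $\hat c$ the selected index. Then

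$$
\mathbb E[G_{\hat c}]\ge\mu_N-2\,\mathbb E\max_c|G_c-\widetilde G_c|\ge\mu_N-2q\sqrt N .
$$

Also, $\mathbb E[S_{\hat c}]=\sqrt{\kappa_L}\,\mathbb E[G_{\hat c}]$ and $\kappa_L\ge\Lambda/(1+\Lambda)$. By Jensen's inequality, each completed round contributes at least $(\mathbb E[S_{\hat c}])^2$ to $\|\mathbb E[S\mid W_i]\|^2$. Apply (17) on the $m-o(m)$ links that follow the last round:

$$
\liminf\frac{\theta_m(\rho)}{m\rho}\ge\frac\Lambda{1+\Lambda}\cdot\frac{(\mu_N-2q\sqrt N)^2}{2(\ln N+1/\Lambda)} .
$$

Let $q\to0$, then $\Lambda\to\infty$, and then $N\to\infty$. The right side tends to 1, which completes (4). ∎

To verify Remark 1, note that (7), with the roles of source and observation exchanged, gives $I(W_1;S)\le\rho K$. If the relays append $o(k)$ bits, then $I(W_i;S)\le\rho K+o(k)$, and so $J\le(m-1)\rho^2K+o(k)$. The proof of Lemma 1(a) applies within this class of schemes. Conversely, forwarding the index of the largest of $N$ coordinates of $X_1$ gives $H=\ln N$. By (17), it also gives $J\ge(m-1)\rho^2\mu_N^2/2$, and we let $N\to\infty$.

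### D. Proof of Proposition 2

Since $\rho\le1/2$, (5) gives $(1-\epsilon)\log_2(1/\epsilon)\le1+16km^2\rho^2/\ln m$. For $\epsilon\le1/10$, this is the required lower bound on $k$.

For the upper bound, work in the aligned model. For each of $n$ coordinates, let every link carry the number of positive observations so far. This takes $k=n\lceil\log_2m\rceil$ bits. The root obtains $n$ independent copies of the sum $Y$ of the $m$ signs.

Under $\mathcal H_0$, $\mathbb E[Y^2]=m$ and $\mathbb E[Y^4]\le3m^2$. Under $\mathcal H_1$,

$$
\mathbb E[Y^2]=m+m(m-1)\tfrac2\pi\arcsin\rho\ge m+m^2\rho/\pi .
$$

Given the source coordinate $S_c$, the signs are independent, with a common mean of magnitude at most $\sqrt\lambda\,|S_c|$. Hence $\mathbb E[Y^4]=O(m^2+m^4\lambda^2)=O(m^2)$.

By Chebyshev's inequality, thresholding an average of $O((m\rho)^{-2})$ copies of $Y^2$ makes both error probabilities at most $1/4$. A majority of $O(\ln(1/\epsilon))$ such tests reduces them to $\epsilon/2$. Finally, add enough unused coordinates and apply Lemma 2. ∎

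### E. Proof of Proposition 3

**Converse.** Consider a deterministic code with $k$-bit messages. At a node $v$ with $r$ children, list the incoming messages as $W^{(1)},\dots,W^{(r)}$, with subtree sizes $M_1\ge\dots\ge M_r$. Set $W^{(r+1)}=X_v$ and $M_{r+1}=1$.

The $M_l$ observations behind $W^{(l)}$ have their sum as a sufficient statistic for $S$. By (16), its squared correlation with $S$ in each coordinate is $\kappa_{M_l}\le M_l\rho$. The $W^{(l)}$ are independent given $S$. Thus (7) and (8) give

$$
J_v=\sum_lI\big(W^{(1)},\dots,W^{(l-1)};W^{(l)}\big)\le\rho\sum_{i<l}M_l\,I(W^{(i)};S)\le\frac{\rho\lambda}2\sum_{i<l}M_iM_l\,\gamma(M_i).
$$

Over all nodes, the products $M_iM_l$ count each pair of sensors once, so they sum to $\binom m2$. The terms $M_iM_l\gamma(M_i)$ with $M_i<m^{1/4}$ total $O(d^2m^{3/2}K)$, since $M_l\le M_i$ and $\gamma\le2K$. In all other terms, $\gamma(M_i)\le(2+o(1))K/\ln\ln m$ by Proposition 4(c). Therefore

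$$
J\le(1+o(1))\frac{\rho\lambda m^2}{2\ln\ln m}\,K .
$$

Lemma 1(a) and $\lambda\sim\rho$ give the upper bound.

**Code C.** The message $W_v$ is the sum of the observations in the subtree of $v$, plus the rounding errors made there. Given all observations, these errors are martingale differences. Their squared ranges total at most $q^2M_v$, because $\sum_uM_u\le hM_v$ over the subtree. By Hoeffding's lemma, $Y_v\triangleq W_v/\sqrt{M_v}$ satisfies

$$
\mathbb E[e^{tY_v}]\le e^{\omega t^2/2}\ \text{ for all real }t,\qquad\omega\triangleq1+m\rho+q^2/4. \tag{19}
$$

In particular, $\mathbb E[Y_v^2]\le\omega$. Since $Y_v$ is a multiple of $q/\sqrt h$, we get $H\le\frac12\ln h+O(1)$ for fixed $q$.

Let $Y,Y'$ belong to two siblings with subtree sizes $M,M'$. Given the observations, their rounding errors are independent and have mean zero. Hence $\mathbb E[YY']=\xi\triangleq\rho\sqrt{MM'}\le m\rho$.

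Under the product of the marginals, (19) gives $\mathbb E[e^{tYY'}]\le\mathbb E[e^{\omega t^2Y^2/2}]\le(1-\omega^2t^2)^{-1/2}$ for $|t|<1/\omega$. The Donsker–Varadhan formula with $t=\xi/\omega^2$ yields

$$
I(Y;Y')\ge\frac{\xi^2}{\omega^2}+\frac12\ln\Big(1-\frac{\xi^2}{\omega^2}\Big)=(1-o(1))\frac{\rho^2MM'}{2\omega^2},
$$

uniformly over siblings. This is a lower bound on $J_v$ at their parent.

The products $MM'$ count all pairs of sensors except the at most $mh$ ancestor–descendant pairs. Thus $J\ge(1-o(1))m^2\rho^2/(4\omega^2)$. Apply Lemma 1(b), use $\ln h\sim\ln\ln m$, and let $q\to0$. ∎

## V. Concluding Remarks

Relaying an extremum index over a chain loses a factor of order $\min\{m/\ln m,1/\rho\}$ in the FA exponent. For weak signals, quantized running sums recover the full asymptotic gain, and their logarithmic overhead is unavoidable. For very long chains, extremum encoding becomes asymptotically optimal again, provided that it is applied to sums over many sensors.

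Several questions remain. When $m\rho/\ln m$ stays bounded away from zero and infinity, we know the exponent only up to a constant factor. Our sharp constants assume $P_{\rm MD}\to0$. We have not proved a strong converse, and we have not determined the MD exponent at a fixed FA level. Unequal SNRs and two-way links are also not covered.

## Appendix A: Proof of Lemma 1

**Part (a).** Set all delays to zero. Take $\sigma^2=1$ under $\mathcal H_0$ and $\sigma^2=1-\rho$ under $\mathcal H_1$. The Nyquist samples over the whole time axis then follow the aligned model with infinitely many coordinates. They determine the waveforms almost surely.

Each local rule takes finitely many values. By martingale convergence, it can be approximated in probability by a rule that uses finitely many samples, for each tuple of incoming messages. The approximation holds under both hypotheses, since each sensor has the same marginal law under both. It therefore suffices to treat finite $n$. By convexity of divergence, it also suffices to bound the divergence between the two laws of the decision for deterministic schemes.

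Let $P$ and $P^0$ be the laws under $\mathcal H_1$ and $\mathcal H_0$. Put $d_v\triangleq D(P_{W_v}\|P^0_{W_v})$, where the root's message is its decision. Under $P^0$, the observation $X_v$ and the incoming messages are mutually independent. Data processing gives

$$
d_v\le D\Big(P_{X_v,(W_c)_c}\,\Big\|\,P_{X_v}\times\prod_cP^0_{W_c}\Big)=J_v+\sum_cd_c .
$$

Hence $d_{\rm root}\le J\le\Psi K$. A decision with FA probability $\alpha$ and MD probability $\beta$ has divergence at least $(1-\beta)\ln(1/\alpha)-\ln2$. This proves (a).

**Part (b).** Fix $\eta>0$. In the aligned model, run $r=\lfloor(K-\ln2)/(H+\eta)\rfloor$ independent copies of the code. At node $v$, let $\Gamma_v$ be the log-likelihood ratio of the two laws that define $J_v$, summed over the copies. The node aborts if a child aborts or if $\Gamma_v<r(J_v-\eta)$. A node other than the root also aborts if its output sequence $w$ has $P_{W_v}^{\otimes r}(w)<e^{-r(H+\eta)}$.

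Including the abort symbol, there are at most $e^{r(H+\eta)}+1\le2^k$ messages per link. By the law of large numbers, the MD probability tends to zero.

We claim that, under $\mathcal H_0$,

$$
\Pr(v\text{ outputs }w\text{ without aborting})\le\exp\Big(-r\sum_u(J_u-\eta)\Big)P_{W_v}^{\otimes r}(w),
$$

where $u$ runs over the subtree of $v$. To see this, use induction from the leaves. The inputs of $v$ are independent under $\mathcal H_0$. On the event that no child aborts, their law is at most the product of their $\mathcal H_1$ marginals, multiplied by the children's exponential factors. On $\{\Gamma_v\ge r(J_v-\eta)\}$, that product law is at most $e^{-r(J_v-\eta)}$ times the joint law under $\mathcal H_1$. Applying the encoder of $v$ proves the claim.

At the root, whose output we take to be constant, the claim bounds the FA probability by $e^{-r(J-m\eta)}$. The total dimension grows linearly in $k$. Lemma 2 therefore preserves this exponent in model (1), with an observation time polynomial in $k$. Let $\eta\to0$. ∎

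## Appendix B: Proof of Lemma 2

Let $\ell=\lceil n^5(1+B\delta_{\max})\rceil$. Each sensor forms $n+n^4$ sums over disjoint blocks of $\ell$ consecutive Nyquist samples, each scaled by $\ell^{-1/2}$. It divides the first $n$ sums by the root mean square of the others, and runs the given scheme on the result. This takes time $O(n^9(\delta_{\max}+1/B))$.

A delay $\delta$ changes the signal part of a block sum by a variable with second moment

$$
\frac{\lambda\sigma^2}B\int_{-B/2}^{B/2}\frac{\sin^2(\pi\ell f/B)}{\ell\sin^2(\pi f/B)}\,4\sin^2(\pi f\delta)\,df\ \le\ \frac{\lambda\sigma^2B}\ell\int_{-\infty}^\infty\frac{\sin^2(\pi f\delta)}{f^2}\,df=\frac{\pi^2\lambda\sigma^2B|\delta|}\ell .
$$

Given the source, the block sums are independent Gaussian variables of variance $\sigma^2$. The divergence between their laws with and without delays is therefore at most $m(n+n^4)\pi^2\lambda B\delta_{\max}/(2\ell)=O(1/n)$. By Pinsker's inequality, ignoring the delays changes the MD probability by $o(1)$. The delays play no role under $\mathcal H_0$.

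Without delays, sensor $v$ holds $X_v/\sqrt{1+u_v}$, where $(X_v)_v$ follows the aligned model. The vector $(u_v)_v$ is independent of $(X_v)_v$, and $n^4(1+u_v)$ is chi-square with $n^4$ degrees of freedom. Thus $|u_v|\le1/n$ for all $v$, except with probability at most $2me^{-n^2/8}$. Condition on such values.

Under $\mathcal H_1$, the scaled and unscaled laws have divergence $n\cdot O(n^{-2})$. This gives the MD bound.

Under $\mathcal H_0$, the $p$th moment of the likelihood ratio of the scaled law to the unscaled law is

$$
\prod_v\big[(1+u_v)^{p/2}(1+pu_v)^{-1/2}\big]^n .
$$

For $p=\sqrt n$, this is $e^{O(1)}$. By Hölder's inequality, the conditional FA probability is at most $e^{O(1/\sqrt n)}\alpha^{1-1/\sqrt n}$. None of these estimates depends on $\sigma$ or on the delays. ∎
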